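\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{fact}[thm]{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Jc}{\mathcal{J}^{\mathrm{cen}}_k}
\newcommand{\Js}{\mathcal{J}^{\mathrm{syn}}_k}
\newcommand{\Dc}{\mathcal{D}^{\mathrm{cen}}_k}
\newcommand{\Ds}{\mathcal{D}^{\mathrm{syn}}_k}
\newcommand{\kc}{\kappa_{\mathrm{cen}}}
\newcommand{\ks}{\kappa_{\mathrm{syn}}}
\newcommand{\es}{\mathsf{e}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bg}{\mathbf{g}}

\begin{document}
\title{Heterogeneous Distributed Quickest Change Detection with $k$-wise Independent Sensors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Heterogeneous distributed quickest change detection (HetDQCD) is considered when any $k$ of the $N$ sensors are independent and their joint distribution is otherwise unknown. The observations are independent over time. Each sensor has known, mutually absolutely continuous pre- and post-change distributions with finite divergence. A single-letter quantity $\Psi_k$ is introduced, and the information number of centralized minimax detection is shown to lie between $(1-Ck^{-1/4})\Psi_k-2\log k-7$ and $\Psi_k$, where $C$ is an absolute constant. This determines the first-order minimax delay of large networks with a fixed number of sensor groups and $k/N\to\kappa>0$. For such networks on finite alphabets, the optimal first-order delay under 1-bit feedback and syndrome-based fusion is given by the convex envelope of the same formula. Two explicit thresholds $0<\kc<\ks<1$ follow. A centralized rule can match the first-order delay of fully independent sensors if and only if $\kappa\ge\kc$, and a syndrome-based rule can do so if and only if $\kappa\ge\ks$.
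\end{abstract}

\section{Introduction}\label{sec:intro}
In quickest change detection (QCD), an alarm should follow a change in distribution as soon as possible, while the mean time to a false alarm is kept above a level $\gamma$. For known distributions, Page's cumulative sum (CUSUM) test \cite{Page} is optimal \cite{Lorden,Moustakides}. To first order, its delay is $\log\gamma$ divided by the Kullback--Leibler divergence (KLD).

In distributed QCD, the observations are taken by sensors that report to a fusion center over narrow links. For independent sensors, Mei \cite{Mei} showed that 1-bit feedback costs nothing to first order: waiting for the consensus of the local CUSUM tests collects the sum of all the KLDs. Voting rules were analyzed to second order in \cite{Banerjee}, and heterogeneous networks (HetDQCD) were studied in \cite{Sun,LH23}.

Li and Huang \cite{LH24} described simultaneous 1-bit fusion rules by their syndromes, the feedback patterns that raise the alarm. They bounded the false alarm probability by a sum over the minimal, or critical, syndromes. Their bound multiplies probabilities only inside one critical syndrome at a time. Hence, if no critical syndrome has more than $k$ sensors, it needs only that \emph{any $k$ sensors} be independent. Such a bound collects at most $k$ KLDs, and for the consensus rule it uses the independence of the entire network. This raises the question studied here: how much independence does fusion need, and what is the optimal delay when there is less?

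Robust QCD theory relates questions of this kind to the smallest KLD between two uncertainty classes \cite{UVM,Molloy,Ram}. The difficulty is to evaluate this minimum over joint distributions of $N$ sensors. For $k=1$, the least informative joint model is known to be the Blackwell supremum of the sensors \cite{OIL}. For larger $k$, tail bounds for sums of $k$-wise independent bits are known up to constant factors in the exponent \cite{SSS,BS}. Sharper results exist for identically distributed bits, notably on the probability that all of them equal one \cite{PYY,BGP} and on the spectra of codes with a given dual distance \cite{KL}. These rest on polynomials in one variable, the number of ones. To our knowledge, no exact exponent was known for general alphabets or for heterogeneous sensors.

This paper gives a single-letter formula for the minimum KLD. It holds on arbitrary alphabets, for mutually absolutely continuous marginals with finite KLDs, up to a factor $1-O(k^{-1/4})$ and an additive $O(\log k)$. The converse builds a $k$-wise independent distribution from a Blaschke product. The matching rule is a CUSUM test on a sum of squared elementary symmetric polynomials.

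For large networks with finitely many groups and $k$ proportional to $N$, the formula is exact to first order. If the alphabets are also finite, it yields the optimal first-order delay over all syndrome-based rules with arbitrary local processing, and three phases appear. Below a first threshold on $k/N$, every rule is slower than under full independence. Between the first threshold and a strictly larger one, a centralized rule loses nothing but every syndrome-based rule does. From the second threshold on, which is always below one, the consensus of local CUSUM tests loses nothing.

Section~\ref{sec:bg} sets up the model. Section~\ref{sec:main} presents the formula and the first threshold, and Section~\ref{sec:syn} treats syndrome-based fusion. Section~\ref{sec:ex} works out examples and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Background}\label{sec:bg}
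\subsection{Problem formulation}
Sensor $i\in[N]$ has a pre-change distribution $f_i$ and a post-change distribution $g_i$ on a standard Borel space. They are mutually absolutely continuous, with likelihood ratio $\ell_i=dg_i/df_i$ and KLD $\I_i=D(g_i\|f_i)\in(0,\infty)$. On a finite alphabet, we take $f_i$ and $g_i$ to be positive. Write $\I=\sum_i\I_i$, $F=\prod_if_i$ and $G=\prod_ig_i$. Logarithms are natural.

For $1\le k\le N$, let $\mathcal Q_k$ be the set of joint distributions with marginals $f_i$ under which any $k$ coordinates are independent. Define $\mathcal P_k$ in the same way from the $g_i$. Both sets are convex. The vectors $X_t=(X_t^1,\dots,X_t^N)$ are independent over time, and
\begin{equation}
X_t\sim\begin{cases}Q\in\mathcal Q_k,&t\le\nu,\\ P\in\mathcal P_k,&t>\nu,\end{cases}
\end{equation}
where $\nu$, $Q$ and $P$ are unknown. The case $k=N$ is the model of \cite{LH24}.

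A rule $\rho$ is a stopping time of $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Its average run length and expected detection delay are taken in the worst case:
\begin{align}
\mathrm{ARL}(\rho)&=\inf_{Q}E^{Q}_\infty[\rho],\\
\mathrm{EDD}(\rho)&=\sup_{Q,P}\sup_{\nu\ge0}\operatorname{ess\,sup}E^{Q,P}_\nu[(\rho-\nu)^+|\mathcal F_\nu].
\end{align}
The centralized minimax delay $\Dc(\gamma)$ is the infimum of $\mathrm{EDD}(\rho)$ subject to $\mathrm{ARL}(\rho)\ge\gamma$.

\begin{definition}
In the \emph{large-network regime}, there are $L$ groups with fixed pairs $(f_l,g_l)$ and sizes $N_l$. We let $N\to\infty$ with $N_l/N\to\pi_l>0$ and $k/N\to\kappa\in(0,1]$. A delay function $\mathcal D(\gamma)$ has \emph{rate} $\psi$ if the lower and upper limits of $\log\gamma/(N\mathcal D(\gamma))$ as $\gamma\to\infty$ both tend to $\psi$ as $N\to\infty$.
\end{definition}

In this regime, per-sensor quantities are indexed by the group $l$. Under full independence, the optimal rate is $\bar\I=\sum_l\pi_l\I_l$.

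\subsection{Local CUSUM and syndrome-based rules}
In a \emph{syndrome-based rule}, sensor $i$ sends a bit $U_t^i$ at each time, and
\begin{equation}
\rho=\inf\{t:\{i:U^i_t=1\}\in\Omega_t\}
\end{equation}
for prescribed collections $\Omega_t$ of subsets of $[N]$. We allow $U_t^i$ to be any function of $X^i_1,\dots,X^i_t$. This class contains the rules of \cite{LH24}, in which $\Omega_t$ is fixed and monotone and the bits threshold the local CUSUM statistics
\begin{equation}
W^i_t=\max\{0,W^i_{t-1}\}+\log\ell_i(X^i_t),\quad W^i_0=0.
\end{equation}
An example is the consensus rule of \cite{Mei},
\begin{equation}\label{eq:cons}
\rho_{\mathrm{con}}(h)=\inf\{t:W_t^i>\I_ih\text{ for all }i\}.
\end{equation}
Let $\Ds(\gamma)$ be the minimax delay among syndrome-based rules. The two information numbers of interest are
\begin{align}
\Jc&=\inf\{D(P\|Q):P\in\mathcal P_k,\ Q\in\mathcal Q_k\},\\
\Js&=\inf\{D(P\|Q):P\in\mathcal P_1,\ Q\in\mathcal Q_k\}.
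\end{align}
The following result adapts the zero-rate testing arguments of Han \cite{Han} and of Shalaby and Papamarcou \cite{SP} to QCD.

\begin{thm}\label{thm:op}
On finite alphabets, $\Ds(\gamma)\sim\log\gamma/\Js$ as $\gamma\to\infty$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{pf:op}.\end{IEEEproof}

\section{Single-Letter Formula}\label{sec:main}
For $\tau>0$ we always write $s=e^{-\tau}$. For $-s<v\le1$, put
\begin{equation}
w_s(v)=\frac{1+v/s}{1+sv},\qquad \theta_s(v)=(1+v/s)(1+sv).
\end{equation}
Both functions are positive and increasing. Moreover, $w_s$ is concave, $w_s(0)=1$ and $w_s(1)=1/s$.

\begin{definition}
Let $\mathcal V_i(\tau)$ be the set of measurable functions $v$ of one observation of sensor $i$ such that $-s<v\le1$ and $E_{f_i}[v]=0$. Define
\begin{align}
\Lambda_i(\tau)&=\sup_{v\in\mathcal V_i(\tau)}E_{g_i}[\log w_s(v)],\label{eq:Lam}\\
\Psi_k&=\inf_{\tau>0}\Big\{k\tau+\sum_{i=1}^N\big(\I_i-\Lambda_i(\tau)\big)\Big\}.\label{eq:Psi}
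\end{align}
\end{definition}

The sensors interact in \eqref{eq:Psi} only through the scalar $\tau$. Our main result is the following.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every network of Section~\ref{sec:bg} and every $1\le k\le N$,
\begin{equation}\label{eq:main}
\underline\Psi_k\le\Jc\le\Psi_k,
\end{equation}
where $\underline\Psi_k=(1-Ck^{-1/4})\Psi_k-2\log k-7$. If $\underline\Psi_k>0$, then as $\gamma\to\infty$,
\begin{equation}\label{eq:delay}
\frac{\log\gamma}{\Psi_k}(1-o(1))\le\Dc(\gamma)\le\frac{\log\gamma}{\underline\Psi_k}(1+o(1)).
\end{equation}
\end{thm}
\begin{IEEEproof}See Appendix~\ref{pf:main}.\end{IEEEproof}

The two bounds agree to first order along any sequence of networks with $k\to\infty$ and $\Psi_k/\log k\to\infty$. For small $k$, the lower bound in \eqref{eq:main} is vacuous. To describe the rule that achieves \eqref{eq:delay}, we first solve \eqref{eq:Lam}.

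\begin{fact}\label{fact:local}
For each $\tau>0$, there are a constant $c_i>0$, a function $v_i\in\mathcal V_i(\tau)$ and a function $\beta_i\ge0$ such that
\begin{equation}\label{eq:kkt}
\ell_i=c_i\theta_s(v_i)+\beta_i,\qquad \beta_i=0\text{ where }v_i<1.
\end{equation}
This $v_i$ attains \eqref{eq:Lam}. With $b_i=E_{f_i}[\beta_i]$ and $m_i=c_iE_{f_i}[v_i^2]$,
\begin{equation}\label{eq:der}
c_i+b_i+m_i=1,\qquad \Lambda_i'(\tau)=b_i+2m_i.
\end{equation}
Also, $0\le\Lambda_i(\tau)\le\min\{\tau,\I_i\}$.
\end{fact}
\begin{IEEEproof}See Appendix~\ref{pf:local}.\end{IEEEproof}

Let $\es_j$ be the $j$th elementary symmetric polynomial, with $\es_0=1$. Evaluating $v_i$ and $\beta_i$ at $x^i$, define
\begin{equation}\label{eq:p}
p(x)=\sum_{\substack{A\subseteq[N],\ j\ge0\\|A|+2j\le k}}\ \prod_{i\in A}\beta_i\prod_{i\notin A}c_i\ \es_j\big((v_i)_{i\notin A}\big)^2 .
\end{equation}
The rule is a CUSUM test whose increments are
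\begin{equation}\label{eq:Z}
Z(X_t)=\log\frac{1+p(X_t)}{2},
\end{equation}
truncated from above, for a suitable $\tau$. Every monomial of $p$ involves at most $k$ sensors, so $p$ has the same mean under every $Q\in\mathcal Q_k$. The main task is to show that $p$ is large after the change, although the $v_i$ take both signs and the terms of $\es_j$ cancel. The next inequality controls this cancellation.

\begin{fact}\label{fact:sym}
Let $a_1,\dots,a_N>-1$, and set
\begin{equation}\label{eq:mu}
\mu(z)=\sum_i\frac{za_i}{1+za_i},\qquad j^*=\Big\lfloor\max_{0\le z\le1}\mu(z)\Big\rfloor .
\end{equation}
Then
\begin{equation}
\es_{j^*}(a)\ge\frac{\prod_i(1+a_i)}{e\max\{1,\sum_ia_i\}}.
\end{equation}
\end{fact}
\begin{IEEEproof}See Appendix~\ref{pf:sym}.\end{IEEEproof}

\begin{remark}
The statistic $p$ is the sum, over $n+2j\le k$, of the coefficients of $y^nz_1^jz_2^j$ in $\prod_i[y\beta_i+c_i(1+z_1v_i)(1+z_2v_i)]$. It can therefore be evaluated in $O(Nk^3)$ arithmetic operations.
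\end{remark}

We now ask when limited independence costs nothing. Define
\begin{equation}\label{eq:kap}
\kappa_i=\sup\Big\{E_{g_i}\Big[\frac{2v}{1+v}\Big]:-1<v\le1,\ E_{f_i}[v]=0\Big\},
\end{equation}
and let $B_i=E_{f_i}[\sqrt{\ell_i}]$ be the Bhattacharyya coefficient.

\begin{thm}\label{thm:cen}
(a) We have $0<\kappa_i<1$ and $\kappa_i\le2(1-B_i^2)$, with equality in the latter if $\ell_i\le4B_i^2$.

(b) $\Psi_k=\I$ if and only if $k\ge\sum_i\kappa_i$.

(c) In the large-network regime, $\Dc$ has rate
\begin{equation}\label{eq:psi}
\psi_\kappa(\bg)=\inf_{\tau>0}\Big\{\kappa\tau+\sum_l\pi_l\big(\I_l-\Lambda_l(\tau)\big)\Big\},
\end{equation}
where $\bg=(g_1,\dots,g_L)$. This rate equals $\bar\I$ if $\kappa\ge\kc:=\sum_l\pi_l\kappa_l$, and it is strictly smaller otherwise.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{pf:cen}.\end{IEEEproof}

Thus each sensor requires an amount $\kappa_i<1$ of independence, and these requirements add up over a heterogeneous network.

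\section{Syndrome-based Fusion Rules}\label{sec:syn}
Consider the large-network regime on finite alphabets. For a tuple $\bq=(q_1,\dots,q_L)$ of positive distributions, let $\psi_\kappa(\bq)$ be \eqref{eq:psi} with each $g_l$ replaced by $q_l$. Its convex envelope is
\begin{equation}
\breve\psi_\kappa(\bg)=\inf\Big\{\sum_a\lambda_a\psi_\kappa(\bq^a):\sum_a\lambda_a\bq^a=\bg\Big\},
\end{equation}
where the infimum is over finite convex combinations. Exchanging the logarithm and the expectation in \eqref{eq:Lam}, define
\begin{align}
\Gamma_l(\tau)&=\sup_{v\in\mathcal V_l(\tau)}\log E_{g_l}[w_s(v)],\\
\ks&=\sup_{\tau>0}\frac1\tau\sum_l\pi_l\Gamma_l(\tau).\label{eq:ks}
\end{align}

\begin{thm}\label{thm:syn}
In the large-network regime on finite alphabets, the following hold.

(a) $\Ds$ has rate $\breve\psi_\kappa(\bg)$.

(b) This rate equals $\bar\I$ if $\kappa\ge\ks$, and it is strictly smaller otherwise.

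(c) If $\kappa\ge\ks$, the consensus rule \eqref{eq:cons}, with a suitable $h$ that meets the ARL constraint, has rate $\bar\I$.

(d) $0<\kc<\ks<1$.
\end{thm}
\begin{IEEEproof}See Appendix~\ref{pf:syn}.\end{IEEEproof}

\begin{remark}
The convex envelope has a simple meaning. To trigger a false alarm in the centralized rule, the network must look post-change across the sensors at most instants of a window. To trigger one in a syndrome-based rule, each sensor need only look post-change on average over the window. The network may then alternate between normal and extreme instants, which can be far more likely. For $\kc\le\kappa<\ks$, no local processing and no choice of syndromes removes this loss.
\end{remark}

\section{Examples}\label{sec:ex}
\emph{Gaussian sensors.} For $f_l=N(0,1)$ and $g_l=N(\alpha_l,1)$, Theorem~\ref{thm:cen} gives $\kappa_l\le2(1-e^{-\alpha_l^2/4})$. Case 1 of \cite{LH24} has means $(0.35,0.75,1)$ and proportions $(0.4,0.3,0.3)$, so $\kc<0.24$. In a large network of this composition, independence within every set of $24\%$ of the sensors already gives the full centralized rate.

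\emph{Binary sensors.} Let $L=1$, $f=\mathrm{Bern}(1/2)$ and $g=\mathrm{Bern}(q)$ with $1/2<q<1$. Theorem~\ref{thm:cen} gives
\begin{equation}
\kc=1-2\sqrt{q(1-q)}.
\end{equation}
This agrees with the range in which the spectra of binary codes of relative dual distance $\kappa$ are known to obey a binomial upper bound \cite{KL}.

To find $\ks$, write $v=\pm u$ with $|u|<s$. While the optimal $u$ is interior, $e^{\Gamma(\tau)}=B^2+(1-B^2)e^{2\tau}$, and $\Gamma(\tau)/\tau$ increases. Afterwards $e^{\Gamma(\tau)}=2q/(1+e^{-2\tau})$, which is also a lower bound for every $\tau$. Hence this second expression may be used in \eqref{eq:ks}, and
\begin{equation}
H(\ks/2)=\log(2q),
\end{equation}
where $H$ is the binary entropy in nats. Table~\ref{tab} lists some values.

\begin{table}[h]
\centering
\caption{The two thresholds for binary sensors.}\label{tab}
\begin{tabular}{c|ccc}
$q$&$0.6$&$0.75$&$0.9$\\\hline
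$\kc$&$0.020$&$0.134$&$0.400$\\
$\ks$&$0.089$&$0.281$&$0.549$
\end{tabular}
\end{table}

\emph{Sublinear independence.} Take finitely many groups on finite alphabets, with $k\to\infty$ and $k=o(N)$. As $s\to0$, the constraints defining $\mathcal V_l(\tau)$ force $v_l=O(s)$. Then \eqref{eq:kkt} gives $v_l=s(\ell_l-1)+O(s^3)$, and
\[
\I_l-\Lambda_l(\tau)=E_{g_l}\big[\log\big(c_l(1+sv_l)^2\big)\big]=\chi_l^2s^2+O(s^4),
\]
where $\chi_l^2=E_{f_l}[(\ell_l-1)^2]$. The left side is nonincreasing in $\tau$, so Theorem~\ref{thm:main} yields $\Jc\sim\frac k2\log\frac Nk$. In this range, the information grows only logarithmically with the number of sensors.

\section{Conclusions}\label{sec:con}
Starting from the observation that a critical syndrome uses the independence of its own sensors only, we determined the first-order minimax delay of large heterogeneous networks in which any fixed fraction of the sensors is independent. Centralized detection is governed by a single-letter formula. On finite alphabets, syndrome-based fusion is governed by its convex envelope and needs strictly more independence to be lossless. The sharp error term in Theorem~\ref{thm:main} remains open, as does the optimal delay under 1-bit feedback when the fusion center has memory.

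\begin{thebibliography}{99}
\bibitem{Page} E.~S. Page, ``Continuous inspection schemes,'' \emph{Biometrika}, vol.~41, pp. 100--115, 1954.
\bibitem{Lorden} G.~Lorden, ``Procedures for reacting to a change in distribution,'' \emph{Ann. Math. Statist.}, vol.~42, no.~6, pp. 1897--1908, 1971.
\bibitem{Moustakides} G.~V. Moustakides, ``Optimal stopping times for detecting changes in distributions,'' \emph{Ann. Statist.}, vol.~14, no.~4, pp. 1379--1387, 1986.
\bibitem{Mei} Y.~Mei, ``Information bounds and quickest change detection in decentralized decision systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~7, pp. 2669--2681, 2005.
\bibitem{Banerjee} S.~Banerjee and G.~Fellouris, ``Decentralized sequential change detection with ordered CUSUMs,'' in \emph{Proc. IEEE ISIT}, 2016, pp. 36--40.
\bibitem{Sun} Z.~Sun, S.~Zou, R.~Zhang, and Q.~Li, ``Quickest change detection in anonymous heterogeneous sensor networks,'' \emph{IEEE Trans. Signal Process.}, vol.~70, pp. 1041--1055, 2022.
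\bibitem{LH23} W.-H. Li and Y.-C. Huang, ``Bandwidth-constrained distributed quickest change detection in heterogeneous sensor networks: Anonymous vs non-anonymous settings,'' in \emph{Proc. IEEE ISIT}, 2023, pp. 1384--1389.
\bibitem{LH24} W.-H. Li and Y.-C. Huang, ``Syndrome-based fusion rules in heterogeneous distributed quickest change detection,'' arXiv:2405.06933, 2024.
\bibitem{UVM} J.~Unnikrishnan, V.~V. Veeravalli, and S.~P. Meyn, ``Minimax robust quickest change detection,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~3, 2011.
\bibitem{Molloy} T.~L. Molloy and J.~J. Ford, ``Misspecified and asymptotically minimax robust quickest change detection,'' \emph{IEEE Trans. Signal Process.}, vol.~65, no.~21, 2017.
\bibitem{Ram} A.~Ram and A.~Ramdas, ``Asymptotically optimal sequential change detection for bounded means,'' arXiv:2602.05272, 2026.
\bibitem{OIL} H.~de~Oliveira, Y.~Ishii, and X.~Lin, ``Robust aggregation of correlated information,'' arXiv:2106.00088.
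\bibitem{SSS} J.~P. Schmidt, A.~Siegel, and A.~Srinivasan, ``Chernoff--Hoeffding bounds for applications with limited independence,'' \emph{SIAM J. Discrete Math.}, vol.~8, no.~2, 1995.
\bibitem{BS} M.~Bun and T.~Steinke, ``Weighted polynomial approximations: Limits for learning and pseudorandomness,'' in \emph{Proc. APPROX/RANDOM}, 2015.
\bibitem{PYY} R.~Peled, A.~Yadin, and A.~Yehudayoff, ``The maximal probability that $k$-wise independent bits are all 1,'' \emph{Random Struct. Algorithms}, vol.~38, no.~4, 2011.
\bibitem{BGP} I.~Benjamini, O.~Gurel-Gurevich, and R.~Peled, ``On $k$-wise independent distributions and Boolean functions,'' arXiv:1201.3261, 2012.
\bibitem{KL} I.~Krasikov and S.~Litsyn, ``Bounds on spectra of codes with known dual distance,'' \emph{Des. Codes Cryptogr.}, vol.~13, 1998.
\bibitem{Han} T.~S. Han, ``Hypothesis testing with multiterminal data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~33, no.~6, 1987.
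\bibitem{SP} H.~M.~H. Shalaby and A.~Papamarcou, ``Multiterminal detection with zero-rate data compression,'' \emph{IEEE Trans. Inf. Theory}, vol.~38, no.~2, 1992.
\bibitem{Darroch} J.~N. Darroch, ``On the distribution of the number of successes in independent trials,'' \emph{Ann. Math. Statist.}, vol.~35, no.~3, 1964.
\bibitem{MSS} A.~W. Marcus, D.~A. Spielman, and N.~Srivastava, ``Finite free convolutions of polynomials,'' \emph{Probab. Theory Relat. Fields}, vol.~182, 2022.
\end{thebibliography}

\appendix
We use three standard tools.
\begin{itemize}
\item[(T1)] For a fixed pair $(Q,P)$ with $0<D(P\|Q)<\infty$, the optimal delay at ARL $\gamma$ is $(1+o(1))\log\gamma/D(P\|Q)$ \cite{Lorden}.
\item[(T2)] Suppose a random walk ever reaches a positive threshold with probability at most $\alpha$ before the change. Then the CUSUM test with the same increments and threshold has ARL at least $1/\alpha$. Its delay is at most the mean post-change passage time of the walk \cite[Theorem~2]{Lorden}.
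\item[(T3)] If the alarm condition has pre-change probability at most $\alpha$ at each time, then the ARL is at least $\sum_{t\ge0}(1-t\alpha)^+\ge1/(2\alpha)$.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:op}}\label{pf:op}
\begin{IEEEproof}
Fix $\eta>0$. Let sensor $i$ send 1 when $t\ge n$ and the empirical distribution of its last $n$ observations is within $\eta$ of $g_i$ in total variation. Stop at consensus.

By the method of types, the alarm condition has probability at most $e^{-n(J(\eta)-o(1))}$, uniformly over $\mathcal Q_k$. Here $J(\eta)$ is the minimum of $D(P\|Q)$ over $Q\in\mathcal Q_k$ and over $P$ with marginals within $\eta$ of the $g_i$. Compactness and lower semicontinuity give $J(\eta)\to\Js$ as $\eta\to0$. By a union bound over the sensors, each block of $n$ post-change observations raises the alarm with probability $1-o(1)$, uniformly in $P$. Hence $\mathrm{EDD}\le n(1+o(1))$, and (T3) gives the upper bound.

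For the converse, choose $\tilde P\in\mathcal P_1$ and a positive $Q\in\mathcal Q_k$ with $D(\tilde P\|Q)\le\Js+\eta$. Positivity is obtained by mixing with $F$. Take a syndrome-based rule with ARL at least $\gamma$ and finite EDD, and set $n=\lceil(1+\eta)\mathrm{EDD}\rceil$. By (T1), $n\to\infty$ with $\gamma$.

Fix any history without an alarm. If the next $n$ observations follow $G$, Markov's inequality shows that they produce an alarm with probability at least $\eta/(1+\eta)$. This event is a union of at most $n2^N$ rectangles $\prod_iA_i$, where $A_i$ is a set of $n$-tuples of observations of sensor $i$. One of these rectangles therefore has $g_i^n(A_i)\ge\eta/((1+\eta)n2^N)$ for all $i$.

By the bounded differences inequality, the Hamming neighborhoods $A_i'$ of radius $n^{2/3}$ satisfy $g_i^n(A_i')\to1$. Thus $\tilde P^n(\prod_iA'_i)\to1$, and data processing gives
\[
Q^n\Big(\prod_iA_i'\Big)\ge e^{-n(D(\tilde P\|Q)+o(1))}.
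\]
Each point of $\prod_iA_i'$ differs from a point of $\prod_iA_i$ at no more than $Nn^{2/3}$ instants. Since $Q$ is positive, $Q^n(\prod_iA'_i)\le e^{o(n)}Q^n(\prod_iA_i)$. These estimates are uniform over rules and histories. Hence $\gamma\le E^Q_\infty[\rho]\le ne^{n(\Js+\eta+o(1))}$, and we let $\eta\to0$.
\end{IEEEproof}

\subsection{Proof of Fact~\ref{fact:local}}\label{pf:local}
\begin{IEEEproof}
We drop the index $i$. For $c>0$, set
\[
v=\theta_s^{-1}\big(\min\{\ell/c,\theta_s(1)\}\big),\qquad\beta=\ell-c\,\theta_s(v).
\]
As $c$ runs over $(0,\infty)$, $E_f[v]$ decreases continuously from $1$ to $-s$, and it decreases strictly while it is below $1$. Hence a unique $c$ gives $E_f[v]=0$, and this $c$ is continuous in $\tau$. This proves \eqref{eq:kkt}. Since $\theta_s(v)=1+(s+1/s)v+v^2$, integrating \eqref{eq:kkt} against $f$ gives $c+b+m=1$.

The derivative of $\log w_s(u)$ is $(1/s-s)/\theta_s(u)$, which decreases in $u$. Thus, for any $c>0$ and $\lambda=c(1/s-s)$, the above $v$ is the unique maximizer in
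\[
\phi(\tau,\lambda,\ell)=\max_{-s<u\le1}\{\ell\log w_s(u)-\lambda u\}.
\]
Integration gives $\Lambda(\tau)\le E_f[\phi]$ for every $\lambda>0$, with equality when $E_f[v]=0$. So $v$ attains \eqref{eq:Lam}, and $\Lambda(\tau)=\min_\lambda E_f[\phi]$.

The maximizer never equals $-s$. The envelope theorem therefore gives $\partial_\lambda\phi=-v$ and
\begin{align*}
\partial_\tau\phi&=\ell\Big(\frac{v/s}{1+v/s}+\frac{sv}{1+sv}\Big)\\
&=c\big((s+1/s)v+2v^2\big)+\beta,
\end{align*}
where we used that the large bracket equals $1$ at $v=1$. Both derivatives are continuous and are locally bounded by a constant plus $\ell$. Hence $E_f[\phi]$ is continuously differentiable in $(\tau,\lambda)$. The minimizing $\lambda$ is continuous in $\tau$, so a second use of the envelope theorem gives $\Lambda'=b+2m$.

Finally, the choice $v=0$ gives $\Lambda\ge0$, and $w_s\le1/s$ gives $\Lambda\le\tau$. Concavity of $w_s$ gives
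\begin{equation}\label{eq:sub}
E_f[w_s(v)]\le1\quad\text{for all }v\in\mathcal V(\tau).
\end{equation}
Hence $E_g[\log(w_s(v)/\ell)]\le0$ by Jensen's inequality, so $\Lambda(\tau)\le D(g\|f)$.
\end{IEEEproof}

\subsection{Proof of Fact~\ref{fact:sym}}\label{pf:sym}
\begin{IEEEproof}
We first show that if $\mu(z)=j$ for an integer $j\ge1$ and some $z\in(0,1]$, then
\begin{equation}\label{eq:ratio}
\es_j(a)\ge \es_{j-1}(a)/z>0.
\end{equation}
For nonnegative $a_i$, this follows from Darroch's theorem on the mode of a sum of Bernoulli variables \cite{Darroch}. For signed $a_i$, we use a barrier step due to Marcus, Spielman and Srivastava \cite{MSS}, and include its proof.

Let $Y$ be a real-rooted polynomial of degree at least 2, with positive leading coefficient and roots $r_n$. To the right of the roots, $R(y)=Y(y)/Y'(y)=1/\sum_n(y-r_n)^{-1}$ is concave, because the harmonic mean is concave. Suppose that $y$ exceeds all the roots and that $R(y)\ge\delta>0$. Since $R(y)<y-\max_nr_n$, the point $y-\delta$ exceeds the roots of $Y$, and hence those of $Y'$. Concavity gives
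\[
\delta\le R(y-\delta)+\delta R'(y-\delta).
\]
As $1-R'=RY''/Y'$, this says that $(Y'/Y'')(y-\delta)\ge\delta$.

Now take $Y(y)=\prod_i(y+a_i)$ and $y=1/z$. We have $j<N$, and $R(1/z)=\delta:=1/(z(N-j))$. Apply the step $N-j$ times, to polynomials of degrees $N,\dots,j+1$. The final point is $1/z-(N-j)\delta=0$. So $0$ exceeds the roots of $Y^{(N-j)}$, which gives $\es_j,\es_{j-1}>0$. Moreover,
\[
\frac{Y^{(N-j)}(0)}{Y^{(N-j+1)}(0)}=\frac{\es_j}{(N-j+1)\es_{j-1}}\ge\delta,
\]
which implies \eqref{eq:ratio}.

Let $z_j$ be the first point at which $\mu=j$, and let $\bar\mu(z)=\max_{[0,z]}\mu$. Multiplying the inequalities \eqref{eq:ratio} gives
\[
\log\es_{j^*}\ge\sum_{j=1}^{j^*}\log\frac1{z_j}=\int_0^1\lfloor\bar\mu(z)\rfloor\frac{dz}z.
\]
On the other hand, $\sum_i\log(1+a_i)=\int_0^1\mu(z)\,dz/z$. Put $\alpha=\max\{1,\sum_ia_i\}$. Since $\mu(z)\le z\sum_ia_i$, we have $\mu(z)-\lfloor\bar\mu(z)\rfloor\le\min\{1,\alpha z\}$. The result follows from $\int_0^1\min\{1,\alpha z\}\,dz/z=1+\log\alpha$.
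\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}
\begin{IEEEproof}
For later use, we allow some of the $\I_i$ to vanish. Fix $\tau>0$, take the functions of Fact~\ref{fact:local}, and write
\[
M=\sum_i(\I_i-\Lambda_i(\tau)),\quad b=\sum_ib_i,\quad m=\sum_im_i.
\]
Let $d=b+2m$, so that $d=\sum_i\Lambda'_i(\tau)$.

\emph{Step 1: a hard pre-change distribution.} For complex $z$ with $|z|\le1$, let
\[
K_i(z)=\frac{z+v_i}{1+zv_i},
\]
with $K_i\equiv1$ when $v_i=1$. Each $K_i$ is analytic in the open disc, and is continuous and bounded by $1$ on the closed disc. The same holds for $E_{f_i}[K_i(z)]$, which vanishes at $z=0$.

Put $K(z)=z^{k-N}\prod_iK_i(z)$. Let $\varpi$ be the probability measure on the unit circle given by the Poisson kernel at the point $s$. Define
\begin{equation}\label{eq:Q}
\frac{dQ}{dF}=1+K(s)-\operatorname{Re}\int K(z)\,\varpi(dz).
\end{equation}
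Since $|K|\le1$ on the circle,
\begin{equation}\label{eq:Qlow}
\frac{dQ}{dF}\ge K(s)=s^k\prod_iw_s(v_i)>0.
\end{equation}
For a set $\omega$ of $k$ sensors,
\[
E_F[K(z)\,|\,X^\omega]=\prod_{i\in\omega}K_i(z)\prod_{i\notin\omega}\frac{E_{f_i}[K_i(z)]}z .
\]
The right side has no pole at $0$, so its integral against $\varpi$ equals its value at $s$. The density \eqref{eq:Q} therefore has conditional mean $1$ given $X^\omega$. This means that $Q\in\mathcal Q_k$.

By \eqref{eq:Qlow}, $D(G\|Q)\le M+k\tau$. Optimizing over $\tau$ gives $\Jc\le\Psi_k$, and (T1) gives the lower bound in \eqref{eq:delay}.

\emph{Step 2: the statistic before the change.} From now on, assume that $\I>0$ and that $k$ exceeds a sufficiently large absolute constant. Otherwise $\underline\Psi_k<0$ once $C$ is large, and nothing remains to prove.

Each monomial in \eqref{eq:p} involves at most $k$ sensors, so $E_Q[p]=E_F[p]$ for all $Q\in\mathcal Q_k$. The $v_i$ are centered under $F$, so the cross terms of each square have mean zero. Thus $E_F[p]$ is the sum of
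\[
\prod_{i\in A}b_i\prod_{i\in A'}m_i\prod_{i\notin A\cup A'}c_i
\]
over disjoint sets $A,A'$ with $|A|+2|A'|\le k$. By \eqref{eq:der}, this sum is at most $1$. Hence
\begin{equation}\label{eq:evar}
E_Q[e^Z]\le1\quad\text{for all }Q\in\mathcal Q_k.
\end{equation}

\emph{Step 3: a representation of $p$.} Let $\sigma_i=\log(\ell_i/w_s(v_i))$ and $S=\sum_i\sigma_i$. By \eqref{eq:kkt} and $w_s(1)=1/s$,
\begin{equation}\label{eq:sig}
e^{\sigma_i}=c_i(1+sv_i)^2+s\beta_i.
\end{equation}
Fix $P\in\mathcal P_k$ and draw $X\sim P$. Given $X$, form a random set $A$ by including each $i$ independently with probability $\beta_i/\ell_i=s\beta_ie^{-\sigma_i}$. The complementary probability is $c_i(1+sv_i)^2e^{-\sigma_i}$. Below, $E$ and $\Pr$ refer to the pair $(X,A)$.

With $a_i=sv_i\mathbf 1\{i\notin A\}$, definition \eqref{eq:p} becomes
\begin{equation}\label{eq:rep}
p(X)=e^SE\bigg[\sum_{j:\,|A|+2j\le k}\frac{e^{\tau(|A|+2j)}\es_j(a)^2}{\prod_i(1+a_i)^2}\,\bigg|\,X\bigg].
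\end{equation}
We will keep only the term $j=j^*$, where $\mu$ and $j^*$ are defined from $a$ by \eqref{eq:mu}.

\emph{Step 4: concentration of $|A|+2j^*$.} The pairs $(X^i,\mathbf 1\{i\in A\})$ are 3-wise independent. We have $\Pr(i\in A)=b_i$, and for any function $\varphi$,
\begin{equation}\label{eq:law}
E[\varphi(v_i)\mathbf 1\{i\notin A\}]=c_iE_{f_i}[\theta_s(v_i)\varphi(v_i)].
\end{equation}
The mean of the $i$th term of $\mu(z)$ is therefore
\begin{equation}\label{eq:mean}
u_i(z)=c_iE_{f_i}\Big[\theta_s(v_i)\frac{zsv_i}{1+zsv_i}\Big].
\end{equation}
This function is concave on $[0,s^{-2}]$ and vanishes at $0$. At $z=1$ and at $z=s^{-2}$, the denominator cancels one factor of $\theta_s$, so
\begin{equation}\label{eq:two}
u_i(1)=u_i(s^{-2})=m_i.
\end{equation}
Concavity now gives
\begin{equation}\label{eq:Emu}
zm\le E[\mu(z)]\le m\qquad(0\le z\le1).
\end{equation}
Also, by \eqref{eq:law},
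\[
E[\mu'(0)]=\sum_ic_iE_{f_i}[(1+s^2)v_i^2+sv_i^3]\le3m.
\]

Next we bound the fluctuations of $\mu'(z)=\sum_ia_i/(1+za_i)^2$ for $0\le z<1$. If $v\ge0$, then $s^2\theta_s(v)\le4$. If $v<0$, then $\theta_s(v)\le(1+zsv)^2$ and $1+zsv\ge1-z$. So \eqref{eq:law} yields
\begin{equation}\label{eq:var}
E\Big[\frac{a_i^2}{(1+za_i)^4}\Big]\le\frac{4m_i}{(1-z)^2}.
\end{equation}

Put $\epsilon=k^{-1/4}$, $\Delta=\epsilon k$ and $z_0=1-1/k$, and suppose that $\tau$ satisfies
\begin{equation}\label{eq:budget}
d\le k-4\Delta .
\end{equation}
Define the total deviation
\begin{align*}
V={}&\big||A|-b\big|+\big|\mu'(0)-E[\mu'(0)]\big|\\
&+\int_0^{z_0}\big|\mu'(z)-E[\mu'(z)]\big|\,dz .
\end{align*}
Pairwise independence, \eqref{eq:var} and Minkowski's inequality give
\[
\sqrt{E[V^2]}\le\sqrt b+2\sqrt m\,(1+\log k)=O(\sqrt k\log k).
\]
A bound of the same order holds conditionally on $X^i$, on the event $\{v_i>0\}$. Indeed, given $X^i$, the other pairs keep their laws and remain pairwise independent. Sensor $i$ itself has $0\le a_i\le1$ and $m_i\le1$, so it adds only $O(\log k)$ to $V$. All the implied constants are absolute.

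Let $\mathcal B$ be the event $\{\Pr(V>\Delta\,|\,X)>1/2\}$. We have $\mathbf 1_{\mathcal B}\le2\Pr(V>\Delta\,|\,X)$ and $k\log^2k/\Delta^2=o(\epsilon)$. Hence, for large $k$,
\begin{equation}\label{eq:bad}
\Pr(\mathcal B)\le\epsilon,\qquad\Pr(\mathcal B\,|\,X^i)\le\epsilon\ \text{ on }\{v_i>0\}.
\end{equation}

Suppose that $V\le\Delta$. Then $\sum_ia_i=\mu'(0)\le3m+\Delta\le3k$, and $|\mu-E[\mu]|\le\Delta$ on $[0,z_0]$. For $z\ge z_0$, concavity and $\mu(0)=0$ give $\mu(z)\le z\mu(z_0)/z_0$. With \eqref{eq:Emu}, we obtain
\[
z_0m-\Delta\le\max_{[0,1]}\mu\le(m+\Delta)/z_0 .
\]
Thus $|j^*-m|\le\Delta+2$, and
\[
\big||A|+2j^*-d\big|\le3\Delta+4\le4\Delta.
\]
By \eqref{eq:budget}, the term $j^*$ is present in \eqref{eq:rep}. Fact~\ref{fact:sym} now shows that, outside $\mathcal B$,
\[
p(X)\ge\frac{\exp\{S+\tau(d-4\Delta)^+\}}{2(3ek)^2}.
\]
Since $Z\ge-\log2$ everywhere, it follows that
\begin{equation}\label{eq:Zlow}
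Z\ge\mathbf 1_{\mathcal B^c}\big(S+\tau(d-4\Delta)^+\big)-2\log k-6.
\end{equation}

\emph{Step 5: the drift after the change.} We have $E[S]=M$, and $E[e^{-\sigma_i}]\le1$ by \eqref{eq:sub}. Hence $\zeta(y)=y-1+e^{-y}$ satisfies $\sum_iE[\zeta(\sigma_i)]\le M$. Split $S=S_1+S_2$, where
\[
S_1=\sum_i\min\{\sigma_i,1\},\qquad S_2=\sum_i(\sigma_i-1)^+.
\]
For all real $y$, we have $(y-1)^+\le\zeta(y)$ and $\min\{y,1\}^2\le e\,\zeta(y)$. So $E[S_2]\le M$, and pairwise independence gives $\operatorname{Var}(S_1)\le eM$. Also $E[S_1]\le M$.

By \eqref{eq:sig} and $c_i\le1$, the inequality $\sigma_i>1$ forces $v_i>0$. Thus \eqref{eq:bad} gives $E[S_2\mathbf 1_{\mathcal B}]\le\epsilon M$. By the Cauchy--Schwarz inequality,
\[
E[S_1\mathbf 1_{\mathcal B}]\le\epsilon M+\sqrt{e\epsilon M}\le2\epsilon M+1.
\]
Taking expectations in \eqref{eq:Zlow}, we find that for every $P\in\mathcal P_k$,
\begin{equation}\label{eq:drift}
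E_P[Z]\ge(1-3\epsilon)\big(M+\tau(d-4\Delta)^+\big)-2\log k-7.
\end{equation}

\emph{Step 6: the choice of $\tau$.} Let $k'=k-4\Delta$, and set $\Lambda_i(0)=0$. The function $M(\tau)+k'\tau$ is continuous on $[0,\infty)$ and tends to infinity, so it has a minimizer.

If a minimizer $\tau$ is positive, then $d=k'$ there. So \eqref{eq:budget} holds, and
\[
M+\tau(d-4\Delta)=M+(1-8\epsilon)k\tau\ge(1-8\epsilon)\Psi_k.
\]
Otherwise $\sum_i\Lambda_i(\tau)\le k'\tau$ for all $\tau$. By the mean value theorem, \eqref{eq:budget} then holds for some arbitrarily small $\tau>0$. For a small enough such $\tau$,
\[
M\ge\I-N\tau\ge(1-8\epsilon)\I\ge(1-8\epsilon)\Psi_k.
\]
In both cases, \eqref{eq:drift} gives $E_P[Z]\ge\underline\Psi_k$ for all $P\in\mathcal P_k$, provided $C\ge11$. Together with \eqref{eq:evar} and the inequality $D(P\|Q)\ge E_P[Z]-\log E_Q[e^Z]$, this proves \eqref{eq:main}.

\emph{Step 7: the delay.} The variable $|Z|$ is at most a constant depending on $N$ plus $\sum_i\log(1+\ell_i)$. Each summand is integrable and has the same law under all $P\in\mathcal P_k$. So $Z$ is uniformly integrable over $\mathcal P_k$. Given $0<\eta<\underline\Psi_k$, choose $r>0$ such that $E_P[\min\{Z,r\}]\ge\underline\Psi_k-\eta$ for all $P\in\mathcal P_k$.

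Run a CUSUM test with increments $\min\{Z(X_t),r\}$ and threshold $\log\gamma$. By \eqref{eq:evar}, Ville's inequality and (T2), its ARL is at least $\gamma$. By Wald's identity and (T2), its EDD is at most $(\log\gamma+r)/(\underline\Psi_k-\eta)$. Letting $\eta\to0$ completes the proof of \eqref{eq:delay}.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:cen}}\label{pf:cen}
\begin{IEEEproof}
(a) With $u=1+v$, we have $\kappa_i=2-2\inf E_{f_i}[\ell_i/u]$, where $0<u\le2$ and $E_{f_i}[u]=1$. Choose $c>0$ so that $u=\min\{2,\sqrt{\ell_i/c}\}$ has mean $1$. This $u$ is the unique pointwise minimizer of $\ell_i/u+cu$, so it is the unique optimum. It is not identically $1$, because $\ell_i$ is not constant, and hence $\kappa_i>0$. It is not identically $2$, and hence $\kappa_i<1$. The Cauchy--Schwarz inequality gives $E_{f_i}[\ell_i/u]\ge B_i^2$, with equality for $u=\sqrt{\ell_i}/B_i$. This choice is feasible when $\ell_i\le4B_i^2$.

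(b) We claim that
\begin{equation}\label{eq:slope}
\Lambda_i(\tau)\le\kappa_i\tau,\qquad\lim_{\tau\to0}\Lambda_i(\tau)/\tau=\kappa_i.
\end{equation}
The function $u_i$ in \eqref{eq:mean} is concave, so \eqref{eq:two} gives $u_i(1/s)\ge m_i$. By \eqref{eq:kkt} and \eqref{eq:der},
\[
\kappa_i\ge E_{g_i}\Big[\frac{2v_i}{1+v_i}\Big]=b_i+2u_i(1/s)\ge\Lambda_i'(\tau).
\]
This proves the inequality in \eqref{eq:slope}.

Now let $v$ be feasible in \eqref{eq:kap} and bounded away from $-1$. Then $v\in\mathcal V_i(\tau)$ for small $\tau$. Since $\log w_s(v)$ is odd in $\tau$,
\begin{equation}\label{eq:odd}
\log w_s(v)=\frac{2v}{1+v}\,\tau+O(\tau^3)
\end{equation}
uniformly. Such functions $v$ approach the supremum in \eqref{eq:kap}: by concavity, replacing $v$ by $(1-\eta)v$ retains at least a fraction $1-\eta$ of the objective. This proves the limit in \eqref{eq:slope}. Part (b) follows from \eqref{eq:slope} and \eqref{eq:Psi}.

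(c) Since $0\le\I_l-\Lambda_l\le\I_l$, the infimum in \eqref{eq:Psi} can be restricted to a bounded range of $\tau$ that does not depend on $N$. Hence $\Psi_k/N\to\psi_\kappa(\bg)$. This limit is positive, because $\Lambda_l(\tau)\le\min\{\tau,\I_l\}$. Theorem~\ref{thm:main} gives the rate, and \eqref{eq:slope} gives the threshold.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:syn}}\label{pf:syn}
\begin{IEEEproof}
Let $f_{\min}$ and $g_{\min}$ be the smallest symbol probabilities of the $f_l$ and of the $g_l$. Since $D(q_l\|f_l)\le\log(1/f_{\min})$, both $\Psi_k/N$ and $\underline\Psi_k/N$, computed with $\bq$ in place of $\bg$, converge to $\psi_\kappa(\bq)$ uniformly over positive $\bq$.

(a) By Theorem~\ref{thm:op}, it suffices to show that $\Js/N\to\breve\psi_\kappa(\bg)$. Let $\bg=\sum_a\lambda_a\bq^a$. For each $a$, Theorem~\ref{thm:main} provides $Q^a\in\mathcal Q_k$ and $P^a$ with marginals $\bq^a$ such that $D(P^a\|Q^a)\le N\psi_\kappa(\bq^a)+o(N)$. Their mixtures with weights $\lambda_a$ lie in $\mathcal Q_k$ and $\mathcal P_1$. Joint convexity of the KLD gives $\limsup\Js/N\le\breve\psi_\kappa(\bg)$.

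For the other direction, let $\hat\bq(x)$ be the tuple of empirical distributions of the $L$ groups in the vector $x$. It takes polynomially many values. For such a value $\bq$, write $Q[\bq]=Q(\hat\bq=\bq)$ and $\bq'=(1-1/N)\bq+\bg/N$. We claim that, uniformly in $\bq$ and in $Q\in\mathcal Q_k$,
\begin{equation}\label{eq:sanov}
Q[\bq]\le\exp\{-N\psi_\kappa(\bq')+o(N)\}.
\end{equation}

To prove this, draw a vector from $Q$ and permute each group uniformly at random. Then resample each coordinate from its $f_l$, independently with probability $N^{-1/2}$. The resulting distribution $Q'$ lies in $\mathcal Q_k$. If $\bq$ can be turned into another value $\mathbf u$ by changing $\delta(\mathbf u)$ coordinates, then
\[
Q'[\mathbf u]\ge Q[\bq]\,(1-N^{-1/2})^N(f_{\min}N^{-1/2})^{\delta(\mathbf u)}.
\]
Let $P'$ be the product distribution with marginals $\bq'$. Under $P'$, the least possible $\delta(\hat\bq)$ has mean $O(\sqrt N)$. Both $P'$ and $Q'$ are uniform given $\hat\bq$, so
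\begin{align*}
D(P'\|Q')&\le E_{P'}\big[-\log Q'[\hat\bq]\big]\\
&\le-\log Q[\bq]+O(\sqrt N\log N).
\end{align*}
By Theorem~\ref{thm:main} applied to $\bq'$, the left side is at least $N\psi_\kappa(\bq')-o(N)$. This proves \eqref{eq:sanov}.

Now let $P\in\mathcal P_1$ and $Q\in\mathcal Q_k$. Data processing and \eqref{eq:sanov} give
\begin{align*}
D(P\|Q)&\ge E_P\big[-\log Q[\hat\bq]\big]-O(\log N)\\
&\ge NE_P[\psi_\kappa(\hat\bq')]-o(N).
\end{align*}
Since $E_P[\hat\bq']=\bg$, the last expectation is at least $\breve\psi_\kappa(\bg)$.

(b) We have $\breve\psi_\kappa(\bq)\le\psi_\kappa(\bq)\le\sum_l\pi_lD(q_l\|f_l)$. The last function is differentiable at $\bg$, with value $\bar\I$ and tangent
\[
T(\bq)=\sum_l\pi_lE_{q_l}[\log\ell_l].
\]
If $\breve\psi_\kappa(\bg)=\bar\I$, then a supporting affine function of $\breve\psi_\kappa$ at $\bg$ also supports this differentiable function. It must therefore be $T$, and so $\psi_\kappa\ge T$. Conversely, $\psi_\kappa\ge T$ implies $\breve\psi_\kappa(\bg)\ge T(\bg)=\bar\I$.

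By definition, $T(\bq)-\psi_\kappa(\bq)$ is the supremum, over $\tau$ and $v_l\in\mathcal V_l(\tau)$, of
\[
\sum_l\pi_l\big(E_{q_l}[\log w_s(v_l)]-D(q_l\|g_l)\big)-\kappa\tau .
\]
The maximum over $q_l$ is attained at $q_l\propto g_lw_s(v_l)$. Therefore
\[
\sup_\bq\{T(\bq)-\psi_\kappa(\bq)\}=\sup_{\tau>0}\Big\{\sum_l\pi_l\Gamma_l(\tau)-\kappa\tau\Big\},
\]
which is nonpositive exactly when $\kappa\ge\ks$.

(c) Put $\eta_N=\log\sup_{Q\in\mathcal Q_k}E_Q[\prod_i\ell_i]\ge0$. We have $\prod_i\ell_i=e^{NT(\hat\bq')+o(N)}$ uniformly. So \eqref{eq:sanov} and $\psi_\kappa\ge T$ give $\eta_N=o(N)$. For any set $\omega$ of sensors, replacing the other coordinates by fresh independent samples shows that
\[
E_Q\Big[\prod_{i\in\omega}\ell_i\Big]\le e^{\eta_N}.
\]
The left side equals $1$ if $|\omega|\le k$.

Fix $N$ and let $h\to\infty$. Consensus at time $t$ requires window lengths $n_i\ge1$ such that the last $n_i$ log-likelihood ratios of each sensor $i$ sum to more than $\I_ih$. For one sensor and one length, this has probability at most $B^{n_i}$, where $B=\max_lB_l<1$. Set
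\[
n=\Big\lceil\frac{\I h}{k\log(1/B)}\Big\rceil .
\]
Any $k$ streams are independent. Hence the probability that $k$ sensors succeed with lengths above $n$, or that one succeeds with a length above $kn$, is $O(B^{kn})=O(e^{-\I h})$.

At most $(kn)^N$ choices of lengths remain. For each of them, the instants before the last $n$ involve fewer than $k$ sensors. Markov's inequality, applied to the product of all the likelihood ratios in the windows, bounds the probability of that choice by $e^{n\eta_N-\I h}$. By (T3),
\[
\log\mathrm{ARL}\ge\I h\Big(1-\frac{\eta_N}{k\log(1/B)}\Big)-O(\log h).
\]
For any $\eta>0$, a block of $\lceil(1+\eta)h\rceil$ post-change observations produces consensus with probability tending to $1$. This follows from the law of large numbers for each sensor and a union bound, so it holds uniformly in $P$ and in the past. Thus $\mathrm{EDD}\le h(1+o(1))$. Since $\eta_N/k\to0$, the rate is at least $\bar\I$. By (T1), it cannot be larger.

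(d) Theorem~\ref{thm:cen}(a) gives $\kc>0$. Let $v$ attain \eqref{eq:kap} for group $l$, and set $\xi=2v/(1+v)$. On a finite alphabet, $v$ is bounded away from $-1$, and it is not constant. By \eqref{eq:odd},
\[
\Gamma_l(\tau)\ge\kappa_l\tau+\tfrac12\operatorname{Var}_{g_l}(\xi)\tau^2-O(\tau^3).
\]
Taking $\tau$ small gives $\ks>\kc$.

Finally, every $v\in\mathcal V_l(\tau)$ is nonpositive at some symbol, where $w_s(v)\le1$. Together with $w_s\le e^\tau$ and \eqref{eq:sub}, this gives
\[
e^{\Gamma_l(\tau)}\le\min\big\{g_{\min}+(1-g_{\min})e^\tau,\ \max\ell_l\big\}.
\]
The first bound keeps $\Gamma_l(\tau)/\tau$ uniformly below $1$ on bounded intervals. The second makes it tend to $0$ as $\tau\to\infty$. Hence $\ks<1$.
\end{IEEEproof}

\end{document}
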